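# Risk-Averse and Robust Planning at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that distrusts its simulator, or cares about bad outcomes, replaces the expectation in the Bellman equation by a tail average or a worst case over nearby laws. On a general state space, existing guarantees need $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ simulator calls to estimate the resulting discounted value to accuracy $\varepsilon$. We show that for iterated conditional value-at-risk, $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ calls suffice at every risk level and discount factor, provided one-step returns have a bounded density. If the density is also bounded below near the quantile, we construct an unbiased estimator with finite variance and finite expected cost, which gives the optimal complexity $\Theta(\varepsilon^{-2})$. Neither condition can be dropped. Without the first, the exponent is unbounded as the discount factor tends to one, and without the second a logarithmic factor is unavoidable. The upper bounds extend to total variation and Kullback–Leibler ambiguity and to optimized certainty equivalents. They hold for policy evaluation, and for control under a margin condition on the action gaps.

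## 1 Introduction

Planning algorithms choose an action by simulating its consequences. When the simulator is imperfect or rare losses are costly, the average simulated return is a poor guide. Robust and risk-averse Markov decision processes (MDPs) therefore let an adversary reweight every transition [10, 20, 24]. The standard example is iterated conditional value-at-risk (CVaR), in which only the worst $\alpha$-fraction of outcomes counts at each step.

The cost of evaluating such a criterion is poorly understood when states are too numerous to revisit. Under the ordinary expectation, a fixed policy can be evaluated with $O(\varepsilon^{-2})$ simulator calls on any state space. Under iterated CVaR, the worst successors can only be identified from their values, which depend on their own worst successors. Sparse sampling resolves this by growing a tree of depth $\Theta(\log(1/\varepsilon))$ and width at least $\varepsilon^{-2}$ [13, 21, 25]. We ask when the Monte Carlo cost can be recovered.

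Even knowing the worst successors does not immediately help. Weighting them by $1/\alpha$ multiplies the second moment of a rollout by $\gamma^2/\alpha$ per step, where $\gamma$ is the discount factor. For $\alpha=0.1$ and $\gamma=0.9$, this factor is $8.1$. More generally, any constant loss per step can change the exponent of $1/\varepsilon$.

We build a recursive estimator whose variance and number of recursive calls both contract from one step to the next (Section 2). It follows a coarse approximation of the adversary, replaces weights by branching, and removes the approximation error through rare corrections. For iterated CVaR, our upper bounds (Section 3) and lower bounds (Section 4) give the following picture for every $\alpha,\gamma\in(0,1)$.

| Law of the one-step return | Simulator calls |
|---|---|
| Arbitrary | At least $\varepsilon^{-\log(1/\alpha)/\log(1/\gamma)+o(1)}$ |
| Bounded density | Between $\varepsilon^{-2}\log(1/\varepsilon)$ and $\varepsilon^{-2}\log^{O(1)}(1/\varepsilon)$ |
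| Bounded density, bounded below near the quantile | $\Theta(\varepsilon^{-2})$, with an unbiased estimator |

The second row applies whenever rewards carry independent noise with a bounded density, however small the noise. We assume no metric, smoothness or features on the state space.

**Related work.** The closest results are the sparse sampling guarantees of Pariente and Indelman [21] for iterated CVaR and of Shazman et al. [25] for robust MDPs. They need no density condition, and their cost is quasi-polynomial at the depth a discounted problem requires. Known bounds of order $\varepsilon^{-2}$ for these criteria depend on the number of states [5, 19] or use function approximation [16]. Robust tree search [4] also retains a dependence on the state space.

For risk-neutral planning, Beck et al. [1] obtain polynomial complexity, and Belomestny [2] obtains exponent two under continuity conditions on the transitions. TrailBlazer [8] has exponent two when the best two actions are within $t$ with probability $O(t^b)$ for some $b>2$. Our condition on action gaps allows any positive exponent, as well as ties. For entropy-regularized problems, SmoothCruiser [9] linearizes the Bellman operator at a coarse estimate and achieves $\tilde O(\varepsilon^{-4})$; see also [18]. We use the same idea of linearization. In those works, however, the Bellman operator is linear in the transition law.

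Our corrections use the randomized multilevel method of McLeish [17] and Rhee and Glynn [22]. Multilevel methods handle one layer of nested risk estimation [7] and a fixed number of nested expectations [26, 27], with constants that grow at least exponentially in the depth. For CVaR, our one-step score is the augmented score that Jeong and Namkoong [11] use for the tail average of a conditional mean, and we exploit its second-order error at every node. Replacing weights by offspring is the classical splitting technique [12]. We select dual variables by a min-max median-of-means rule [15].

## 2 Approach

Consider a standard Borel state space, $K$ actions and a discount factor $\gamma\in(0,1)$. A simulator call at $(s,a)$ returns an independent pair $(R,S')\sim P(\cdot\mid s,a)$ with $R\in[0,1]$. Policy evaluation is the case $K=1$.

We study criteria with a finite-dimensional dual form. For a random variable $X$ with values in $I=[-1,2]$, let
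$$\rho(X)=\max_{\theta\in\Theta}\mathbb E\,\psi(\theta,X), \tag{1}$$
where $\Theta\subset\mathbb R^d$ is a compact box. The known function $\psi$ is jointly concave, nondecreasing in its second argument, bounded in absolute value by $\Lambda\ge1$, and $\Lambda$-Lipschitz in each argument. We require
$$\rho(X+t)\le\rho(X)+t\qquad\text{whenever }t\ge0\text{ and }X,\,X+t\in I. \tag{2}$$
The lower-tail CVaR corresponds to $\Theta=I$ and $\psi(\eta,w)=\eta-(\eta-w)_+/\alpha$ [23].

Our target is the $[0,1]$-valued solution $Q$ of
$$Q(s,a)=\rho(W),\qquad W=(1-\gamma)R+\gamma V(S'),\qquad V(s')=\max_b Q(s',b). \tag{3}$$
The criterion thus acts on the joint law of the reward and the next state. By monotonicity and (2), the Bellman operator is a $\gamma$-contraction. The solution is therefore unique, and it exists whenever $\rho(0)=0$.

We call $W$ the one-step return. Suppressing $(s,a)$, write
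$$G(\theta)=\mathbb E\,\psi(\theta,W),\qquad x(\theta)=Q(s,a)-G(\theta)\ge0,$$
and let $\theta^\star$ be a measurably chosen maximizer of $G$. With $\psi'$ denoting the right derivative in the second argument, define
$$H_\theta=\psi'(\theta,W),\qquad \omega_t(\theta)=\psi'(\theta,W-t)-\psi'(\theta,W+t)\in[0,\Lambda].$$

The following conditions involve known constants $c\ge1$ and $\beta\in(0,1]$. Each is imposed for all $(s,a)$, all $\theta\in\Theta$ and all $t\in(0,1/2]$.

**Assumption 1** (Smoothness on average). $\mathbb E\,\omega_t(\theta)\le ct^\beta$.

**Assumption 2** (Action margin). $\mathbb P\big(0<V(S')-Q(S',b)\le t\text{ for some }b\big)\le ct^\beta$.

**Assumption 3** (Growth). $|\theta-\theta^\star|\le c\,x(\theta)^\beta$.

For CVaR, Assumption 1 says that $W$ puts little mass on short intervals, and Assumption 3 excludes a hole in its law at the quantile. Assumption 2 is an action-gap condition of the type introduced in [6], and it is vacuous when $K=1$. For control, some restriction is needed even under the ordinary expectation [13].

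**The pilot.** We start from an expensive procedure that will only be run at coarse accuracy.

**Lemma 1.** *For $\delta\in(0,1)$, there is a procedure that at any $(s,a)$ returns $\hat Q\in[0,1]$ and $\hat\theta\in\Theta$ satisfying $|\hat Q-Q(s,a)|\le\delta$ and $x(\hat\theta)\le\delta$ with probability at least $1-\delta$. It uses $B(\delta)\le\exp(C\log^2(e/\delta))$ simulator calls.*

Here and below, $C$ depends only on $(\gamma,K,\Theta,\Lambda,c,\beta)$. A *pilot* is any procedure with this accuracy guarantee, and $B(\delta)\ge1$ bounds its expected cost.

**The linearized score.** Given $(R,S')$, an integer level $\ell$, and an estimate $\hat Q\in[0,1]^K$ of $Q(S',\cdot)$, define
$$\hat V=\max_b\hat Q(b),\qquad \hat W=(1-\gamma)R+\gamma\hat V,\qquad A=\min\{b:\hat Q(b)\ge\hat V-2^{1-\ell}\},$$
$$h_\ell(\theta)=2^\ell\big[\psi(\theta,\hat W+2^{-\ell})-\psi(\theta,\hat W)\big]\in[0,\Lambda].$$
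For an independent unbiased estimate $z\in\mathbb R^K$ of $Q(S',\cdot)$, let
$$T_\ell(\theta;z)=\psi(\theta,\hat W)+\gamma h_\ell(\theta)\big(z(A)-\hat V\big). \tag{4}$$
The second term cancels the first-order effect of the error in $\hat Q$.

**The estimator.** The parameters are a variance bound $\sigma^2$, starting levels $\ell_0$ and $k_0$, and a last level $L\le\infty$. The pilot is always run with $\delta_0=16^{-k_0}/K$. Set
$$p_\ell=2^{-(2+\beta/2)\ell},\qquad \pi_k=4^{-k}k^{-3}.$$
Let $\Theta_k\subset\Theta$ be a $4^{-k}/\Lambda$-net with at most $C4^{dk}$ points. Let $r(m,j)$ be the least odd integer $r$ with $me^{-r/8}\le16^{-j}$. Every call below uses fresh randomness.

> **Algorithm 1.** Recursive estimator $Z(s,a)$ of $Q(s,a)$.
>
> **Test**$(s',\ell)$ returns $\hat Q\in[0,1]^K$. If $\ell=\ell_0$, use the pilot at each $(s',b)$. Otherwise let $\hat Q(b)$ be the median of $r(K,\ell)$ averages, each of $\lceil4\sigma^24^\ell\rceil$ calls of $Z(s',b)$, clipped to $[0,1]$.
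>
> **Refine**$(s,a)$ returns a function $\Phi$ on $\Theta$. Choose each level $\ell>\ell_0$ with probability $p_\ell$, and return $\Phi=0$ with the remaining probability. Draw $(R,S')$. Form $T_\ell$ and $T_{\ell-1}$ from Test$(S',\ell)$ and Test$(S',\ell-1)$. For each $b$, let $z(b)$ be the average of $4^\ell$ calls of $Z(S',b)$. Return $\Phi=D_\ell/p_\ell$, where $D_\ell(\theta)=T_\ell(\theta;z)-T_{\ell-1}(\theta;z)$.
>
> **Score**$(s,a)$ returns a function $Y$ on $\Theta$. Draw $(R,S')$, run Test$(S',\ell_0)$, and set $z(b)=Z(S',b)$ for each $b$. Return $Y(\theta)=T_{\ell_0}(\theta;z)+\Phi(\theta)$, with $\Phi$ from Refine$(s,a)$.
>
> **Select**$(s,a,k)$ returns a point of $\Theta$. If $k=k_0$, use the pilot. Otherwise draw $r(|\Theta_k|,k)$ blocks of $4^k$ scores. Let $M(\theta,\theta')$ be the median of the block averages of $Y(\theta)-Y(\theta')$. Return a minimizer over $\theta'\in\Theta_k$ of $\max_{\theta\in\Theta_k}M(\theta,\theta')$.
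>
> **$Z(s,a)$** returns the sum of three independent terms.
>
> 1. Obtain $\theta$ from Select$(s,a,k_0)$. Draw $(R,S')$, run Test$(S',\ell_0)$, and draw $N\sim\mathrm{Poisson}(\gamma h_{\ell_0}(\theta))$. Let $Z_1$ be $\psi(\theta,\hat W)-\gamma h_{\ell_0}(\theta)\hat V$ plus the sum of $N$ calls of $Z(S',A)$.
> 2. Obtain $\theta$ from Select$(s,a,k_0)$ and $\Phi$ from Refine$(s,a)$. Let $Z_2=\Phi(\theta)$.
> 3. Choose each integer $k\in(k_0,L]$ with probability $\pi_k$, and let $Z_3=0$ with the remaining probability. If $k=L$, abort. Otherwise obtain $\theta_k,\theta_{k-1}$ from Select at levels $k,k-1$. Let $Z_3=\Delta_k/\pi_k$, where $\Delta_k$ is the average of $Y(\theta_k)-Y(\theta_{k-1})$ over $4^k$ new scores.

The algorithm queries only the initial state and states that the simulator has returned.

## 3 Convergence rates

Our main result has the same accuracy exponent for every discount factor and every criterion of the form (1).

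**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $\varepsilon\in(0,1/2)$ and $(s,a)$, one can estimate $Q(s,a)$ within $\varepsilon$, with probability at least $3/4$, using at most $C\varepsilon^{-2}\log^p(1/\varepsilon)$ simulator calls in expectation. The power $p$ depends only on $\beta$.*

*(b) Suppose Assumption 3 also holds. There are constants $\sigma,\ell_0,k_0$ for which Algorithm 1 with $L=\infty$ terminates almost surely and satisfies, at every $(s,a)$,*
$$\mathbb E\,Z(s,a)=Q(s,a),\qquad \operatorname{Var}Z(s,a)\le C,\qquad \mathbb E[\text{simulator calls}]\le C.$$

In case (b), averaging independent copies gives mean squared error $\varepsilon^2$ at expected cost $O(\varepsilon^{-2})$. The central limit theorem gives confidence intervals with no bias correction. In either case, taking medians of independent runs and then maximizing over actions estimates $V(s)$ at the same order of cost.

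Assumptions 1 and 3 can often be checked without solving (3). If $R$ has a conditional density at most $M_0$ given $S'$, then $W$ has a density at most $M_0/(1-\gamma)$, whatever the transitions are. All density bounds below are uniform in $(s,a)$.

**Corollary 1.** *Suppose that $K=1$ or that Assumption 2 holds.*

*(i) For CVaR, conclusion (a) holds if $W$ has a bounded density. Conclusion (b) holds if the density is also bounded below on an interval of fixed radius about the $\alpha$-quantile. The same statements, with $\alpha=1-r$, hold for the worst mean over laws on $[0,1]$ within total variation distance $r\in(0,1)$.*

*(ii) For the worst mean over a Kullback–Leibler ball of radius $r>0$, conclusion (b) holds if $W$ has a bounded density.*

*(iii) Let $u$ be increasing and twice continuously differentiable, with $u''<0$, $u(0)=0$ and $u'(0)=1$. For the optimized certainty equivalent $\max_\eta\{\eta+\mathbb E\,u(X-\eta)\}$ [3], conclusion (b) holds with no condition on $W$. This includes entropic risk.*

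### Sketch of proof for Theorem 1

Suppose first that recursive calls are unbiased with variance at most $\sigma^2$. We show that one step of the algorithm preserves this property while making fewer than one recursive call on average.

In Part I (Appendix B), we show that the level difference $D_\ell$ has second moment of order $2^{-(2+\beta)\ell}$ and needs about $4^\ell$ calls. The spare factor $2^{-\beta\ell}$ makes both the variance and the cost of Refine small. It also makes the score an unbiased estimate of the whole function $G$.

In Part II (Appendix C), we remove the error in the dual variable. Concavity forces all nearly optimal $\theta$ to have nearly the same slope $H_\theta$, even when they are far apart. Recursive noise therefore almost cancels when their scores are compared. As a result, the second moment of $Z_3$ has a bound that does not involve $\sigma$. This bound is $O(1)$ under Assumption 3 and $O(L^4)$ otherwise.

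In Part III (Appendix D), we close the recursion. The slopes have mean at most about one. Step 1 consequently makes at most about $\gamma$ calls and inherits variance at most about $\gamma\sigma^2$. Poisson branching is what makes this variance linear in the slope rather than quadratic. The calls form a subcritical branching process, and the variance bound closes for a large enough $\sigma$. $\diamond$

## 4 Lower bounds

Both Assumptions 1 and 3 matter already for policy evaluation. We say that a class *requires* $n$ calls if every algorithm that is $\varepsilon$-accurate with probability $3/4$ throughout the class has expected cost at least $n$ on some member. The algorithm may query any state.

**Theorem 2.** *Let $\rho$ be CVaR at level $\alpha\in(0,1)$, let $\gamma\in(0,1)$ and $K=1$, and let $\varepsilon\to0$.*

*(a) Fix a rational $\bar\alpha\in(\alpha,1)$. Finite MDPs satisfying Assumption 3 with $\beta=1$ and $c=\max\{1,\alpha/(\bar\alpha-\alpha)\}$ require $\Omega\big(\varepsilon^{-\log(1/\bar\alpha)/\log(1/\gamma)}\big)$ calls.*

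*(b) Finite MDPs whose rewards have conditional density at most $4$ given the next state require $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ calls.*

*(c) One-state MDPs whose reward density lies in $[1/2,3/2]$ on $[0,1]$ require $\Omega(\varepsilon^{-2})$ calls.*

The proof is in Appendix E. The class in (b) satisfies Assumption 1, and the class in (c) satisfies all three assumptions. Theorem 1(b) is therefore optimal in $\varepsilon$, and Theorem 1(a) is optimal up to the power of the logarithm.

## 5 Discussion

Under a density condition, an adversary acting at every step does not increase the accuracy exponent of policy evaluation. Without that condition, the exponent grows at least in proportion to the effective horizon $1/(1-\gamma)$.

Our results concern the dependence on accuracy. The constants inherit from the pilot an exponential dependence on the effective horizon, and the algorithm needs to know $c$ and $\beta$. We count simulator calls and have not optimized the exhaustive search in Select. The exact power of the logarithm in Theorem 1(a) remains open.

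---

# Appendix

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm. Constants $C$ may change between lines and never depend on $\sigma,\ell_0,k_0,L$. Put
$$\nu=\beta^2/20,\qquad \Gamma=\sigma2^{\ell_0}.$$
Let $\zeta=1$ in the proof of Theorem 1(a) and $\zeta=0$ in the proof of Theorem 1(b), with $0\cdot\infty=0$. The parameters will always satisfy
$$\sigma\ge1,\qquad \ell_0\ge3,\qquad \sigma^22^{-\beta\ell_0/4}\le1,\qquad \Gamma^22^{-\nu k_0/2}\le1,\qquad L>k_0. \tag{5}$$
In particular, $k_0\ge\ell_0$.

We use the standard median-of-means bound, a consequence of the inequalities of Chebyshev and Hoeffding. For i.i.d. variables with standard deviation at most $v$, the median of $r$ averages of size $n$ is within $2v/\sqrt n$ of the mean, except with probability at most $e^{-r/8}$.

## A The pilot and the examples

### A.1 Proof of Lemma 1

We follow the sparse sampling argument of [13]. Draw $m$ successors of $(s,a)$, with true one-step returns $W_i$. Hoeffding's inequality on a net of $\Theta$ gives
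$$\sup_\theta\Big|\frac1m\sum_i\psi(\theta,W_i)-G(\theta)\Big|\le\delta' \tag{6}$$
except with probability at most $C\delta'^{-d}e^{-m\delta'^2/C}$.

Suppose the successors' values have estimates in $[0,1]$ with error at most $\kappa$. Substitute them into the empirical objective. Let $\hat\theta$ be its maximizer and $\hat Q$ its maximum, clipped to $[0,1]$. Apply monotonicity and (2) under the empirical law, and use the Lipschitz property for the maximizer. On the event (6), this gives
$$|\hat Q-Q(s,a)|\le\delta'+\gamma\kappa,\qquad x(\hat\theta)\le2\delta'+2\Lambda\kappa. \tag{7}$$

Apply this step recursively to depth $n=O(\log(e/\delta))$, with estimate zero at the leaves. Take $\delta'=\delta/C$ and $m=\lceil C'\delta^{-3}\rceil$, with $C$ and then $C'$ large enough. A union bound over at most $(Km)^{n+1}$ nodes shows that (6) holds everywhere with probability $1-\delta$. Iterating (7) proves the accuracy and cost bounds. ∎

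### A.2 Proof of Corollary 1

(i) For CVaR, $\omega_t(\eta)=\alpha^{-1}\mathbf 1\{\eta-t\le W<\eta+t\}$, so a bounded density gives Assumption 1. If $F$ is the distribution function of $W$ and $q$ is its $\alpha$-quantile, then
$$x(\eta)=\frac1\alpha\int_q^\eta(F(w)-\alpha)\,dw.$$
A density bounded below near $q$ therefore gives $x(\eta)\ge|\eta-q|^2/C$ on $I$, which is Assumption 3. The total variation adversary moves the top mass $r$ to zero. Its criterion is $(1-r)\mathrm{CVaR}_{1-r}$, and the same argument applies.

(iii) Take $\Theta=I$ and $\psi(\eta,w)=\eta+u(w-\eta)$. The unrestricted maximizer lies in the convex hull of the support of $X$, so (2) holds with equality. On $[-3,3]$, the function $-u''$ lies between two positive constants. Hence $\omega_t\le Ct$ and $G$ is uniformly strongly concave.

(ii) By Kullback–Leibler duality [14], the worst mean equals $\sup_{\lambda>0}g(\lambda)$, where
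$$g(\lambda)=-\lambda\log\mathbb E e^{-W/\lambda}-\lambda r.$$
This function is concave. Its derivative is $\mathrm{KL}(P_\lambda\|P)-r$, where $dP_\lambda\propto e^{-W/\lambda}dP$. Since $dP_\lambda/dP\le e^{1/\lambda}$, we have $g'(1/r)\le0$.

Let the density of $W$ be at most $M_1$. Put $p_0=e^{-2r}/10$ and $\lambda_0=p_0/(M_1\log(2/p_0))$. The $p_0$- and $2p_0$-quantiles of $W$ are at least $p_0/M_1$ apart. Thus $P_{\lambda_0}$ puts mass at most $e^{-p_0/(M_1\lambda_0)}/p_0=1/2$ above the second quantile. By data processing,
$$\mathrm{KL}(P_{\lambda_0}\|P)\ge\tfrac12\log\frac1{2p_0}-\log2>r.$$
The supremum is consequently attained in $[\lambda_0,1/r]$. The robust value, which lies in $[0,1]$, therefore solves (3) with
$$\Theta=I\times[\lambda_0,1/r],\qquad \psi((\eta,\lambda),w)=\eta+\lambda\big(1-e^{(\eta-w)/\lambda}\big)-\lambda r.$$

Condition (2) holds as in (iii), and Assumption 1 holds because $\psi$ is smooth. With $y=(\eta-w)/\lambda$, its Hessian has quadratic form $-\lambda^{-1}e^y(v_\eta-yv_\lambda-v_w)^2$, so $\psi$ is jointly concave. At $w=W$, the variable $y$ is bounded and has variance bounded below, because $\operatorname{Var}W\ge1/(12M_1^2)$. Setting $v_w=0$ and taking expectations shows that $G$ is uniformly strongly concave. This gives Assumption 3. ∎

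## B Proof of Theorem 1: Part I

In Parts I and II, we fix $(s,a)$ and analyze one step under the following hypothesis.

> **(H)** Each recursive call at $(s',b)$ returns a fresh draw from a law, depending only on $(s',b)$, with mean $Q(s',b)$ and variance at most $\sigma^2$.

By the pilot guarantee and the median-of-means bound, Test$(s',\ell)$ then satisfies
$$\mathbb P\Big(\max_b|\hat Q(b)-Q(s',b)|>2^{-\ell}\Big)\le16^{-\ell}\qquad(\ell\ge\ell_0). \tag{8}$$

We begin with the slopes of nearly optimal dual variables.

**Lemma 2.** *For $\theta\in\Theta$ and $t\in(0,1/2]$,*
$$\mathbb EH_\theta\le1+\frac{x(\theta)}t+ct^\beta,\qquad \mathbb E|H_\theta-H_{\theta^\star}|\le\frac{x(\theta)}t+2ct^\beta.$$

*Proof.* For any random $u\in[-1,1]$, we have $\psi(\theta,W+tu)\ge\psi(\theta,W)+tuH_\theta-t\omega_t(\theta)$. Hence
$$\mathbb E\psi(\theta,W+tu)\ge G(\theta)+t\,\mathbb E[uH_\theta]-ct^{1+\beta}. \tag{9}$$
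For $u=1$, the left side is at most $Q(s,a)+t$ by (2), which proves the first claim.

Now take $u=\operatorname{sign}(H_\theta-H_{\theta^\star})$. Joint concavity gives
$$\mathbb E\psi(\theta,W+tu)+\mathbb E\psi(\theta^\star,W-tu)\le2G\big((\theta+\theta^\star)/2\big)\le2Q(s,a).$$
Applying (9) to both terms proves the second claim. ∎

Let $A^\star$ be the smallest optimal action at $S'$. Define the ideal score
$$T_\star(\theta;z)=\psi(\theta,W)+\gamma H_\theta\big(z(A^\star)-V(S')\big),$$
whose mean is $G(\theta)$.

**Lemma 3.** *Let each $z(b)$ average $n$ calls at $(S',b)$, made independently of the test. For all $\ell\ge\ell_0$ and $\theta\in\Theta$,*
$$\|T_\ell(\theta;z)-T_\star(\theta;z)\|^2\le C2^{-\beta\ell}\big(4^{-\ell}+\sigma^2/n\big),\qquad \mathbb Eh_\ell(\theta)\le\mathbb EH_\theta+C2^{-\beta\ell}.$$

*Proof.* Put $t=2^{2-\ell}$ and $\xi=\max_b|z(b)-Q(S',b)|$. Conditionally on $(R,S')$ and the test, the second moment of $\xi$ is at most $K\sigma^2/n$. Let $\mathcal M$ be the event that some action at $S'$ has gap in $(0,t]$.

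Suppose the test has error at most $2^{-\ell}$. Every optimal action passes the threshold defining $A$, and every action that passes has gap at most $t$. Thus $V(S')-Q(S',A)\le t$, and $A=A^\star$ outside $\mathcal M$.

The points $\hat W$ and $\hat W+2^{-\ell}$ lie in $[W-t,W+t]$. Any two slopes of $\psi(\theta,\cdot)$ on this interval differ by at most $\omega_t(\theta)$. Therefore
$$|h_\ell(\theta)-H_\theta|\le\omega_t(\theta),\qquad \big|\psi(\theta,\hat W)+h_\ell(\theta)(W-\hat W)-\psi(\theta,W)\big|\le t\,\omega_t(\theta). \tag{10}$$
Since $W-\hat W=\gamma(V(S')-\hat V)$, it follows that
$$|T_\ell-T_\star|\le\big(\omega_t(\theta)+2\Lambda\mathbf 1_{\mathcal M}\big)(t+\xi).$$
The first factor depends only on $(R,S')$. Its second moment is at most $Ct^\beta$ by Assumptions 1 and 2.

If the test fails, we still have $|T_\ell-T_\star|\le C(1+\xi)$. By (8), this contributes at most $C16^{-\ell}(1+\sigma^2/n)$ to the second moment, and the first claim follows. The second follows from (8), (10) and $h_\ell\le\Lambda$. ∎

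**Proposition 1.** *For each $\theta\in\Theta$, the following hold.*

*(i) $\|\Phi(\theta)\|\le C$ and $\mathbb EY(\theta)=G(\theta)$.*

*(ii) $\|Y(\theta)-Y(\theta^\star)\|\le C\big(\zeta+\Gamma x(\theta)^\nu\big)$.*

*(iii) In expectation, Refine makes at most $C\sigma^22^{-\beta\ell_0/4}$ recursive calls, and Score makes at most $C$.*

*Proof.* (i) Compare both terms of $D_\ell$ with $T_\star$. Lemma 3 with $n=4^\ell$ yields
$$\|D_\ell(\theta)\|^2\le C\sigma^22^{-(2+\beta)\ell}. \tag{11}$$
By (5),
$$\|\Phi(\theta)\|^2=\sum_{\ell>\ell_0}\frac{\|D_\ell(\theta)\|^2}{p_\ell}\le C\sigma^22^{-\beta\ell_0/2}\le C.$$
Since $T_\ell$ is affine in $z$, its mean does not depend on $n$. The series $\mathbb EY=\mathbb ET_{\ell_0}+\sum_{\ell>\ell_0}\mathbb ED_\ell$ converges absolutely and telescopes. Its sum is $\lim_\ell\mathbb ET_\ell=G(\theta)$ by Lemma 3.

(ii) First let $\zeta=1$. Lemma 3 with $n=1$, part (i) and (5) give $\|Y(\theta)-T_\star(\theta;z)\|\le C$ for every $\theta$. Also,
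$$\|T_\star(\theta;z)-T_\star(\theta^\star;z)\|\le2\Lambda+\sigma\big(\Lambda\,\mathbb E|H_\theta-H_{\theta^\star}|\big)^{1/2}.$$
Lemma 2 with $t=2^{-\ell_0}$ and (5) bound the right side by $C(1+\Gamma x(\theta)^{1/2})$. This suffices because $x\le2\Lambda$ and $\nu\le1/2$.

Now let $\zeta=0$, and put $\delta=|\theta-\theta^\star|$. The Lipschitz property of $\psi$ gives
$$|T_\ell(\theta;z)-T_\ell(\theta^\star;z)|\le C2^\ell\delta(1+\xi).$$
The term $T_{\ell_0}$ therefore contributes at most $C\Gamma\delta$ to the norm. Combining the same bound with (11), and using $\min(1,y)\le y^{\beta/20}$, we obtain
$$\|D_\ell(\theta)-D_\ell(\theta^\star)\|^2\le C\sigma^22^{-(2+\beta)\ell}\min\{1,2^{5\ell}\delta^2\}\le C\sigma^22^{-(2+3\beta/4)\ell}\delta^{\beta/10}.$$
Divide by $p_\ell$ and sum over $\ell$. Since $\delta$ is bounded, this gives $\|Y(\theta)-Y(\theta^\star)\|\le C\Gamma\delta^{\beta/20}$. Assumption 3 yields the claim.

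(iii) At level $\ell$, Refine makes at most $C\sigma^2\ell4^\ell$ calls, and
$$\sum_{\ell>\ell_0}p_\ell\,\ell4^\ell\le C2^{-\beta\ell_0/4}.$$
Score makes $K$ further calls. ∎

## C Proof of Theorem 1: Part II

When $L<\infty$, we analyze an idealized algorithm that does not abort. At $k=L$, it sets $\theta_L=\theta^\star$ and continues with Step 3. Part III accounts for this change. Define
$$e_k=2^{-k}\big(\zeta+2^{-\nu k/2}\big).$$

**Lemma 4.** *For each integer $k\in[k_0,L]$, we have $x(\theta_k)\le Ce_k$ with probability at least $1-16^{-k}$.*

*Proof.* The cases $k=k_0$ and $k=L$ are immediate. Otherwise fix $\theta^\circ\in\Theta_k$ with $x(\theta^\circ)\le4^{-k}\le e_k$. Apply the median-of-means bound and Proposition 1. With probability at least $1-16^{-k}$, all $\theta\in\Theta_k$ satisfy
$$M(\theta,\theta^\circ)\le x(\theta^\circ)-x(\theta)+C2^{-k}\big(\zeta+\Gamma4^{-\nu k}+\Gamma x(\theta)^\nu\big).$$

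Since $x$ is bounded, the term $C2^{-k}\Gamma x(\theta)^\nu$ is at most $x(\theta)/2$ unless $x(\theta)\le C'\Gamma2^{-k}$. In the latter case, it is at most $C''\Gamma^22^{-(1+\nu)k}\le C''e_k$ by (5). The remaining terms are also at most $Ce_k$. Thus
$$M(\theta,\theta^\circ)\le Ce_k-x(\theta)/2\qquad(\theta\in\Theta_k).$$
The number of blocks is odd, so $M$ is antisymmetric. The definition of $\theta_k$ now gives
$$\frac{x(\theta_k)}2-Ce_k\le M(\theta^\circ,\theta_k)\le\max_\theta M(\theta,\theta_k)\le\max_\theta M(\theta,\theta^\circ)\le Ce_k. \qquad ∎$$

**Proposition 2.** *Step 3 satisfies*
$$\mathbb EZ_3=Q(s,a)-\mathbb EG(\theta_{k_0}),\qquad \mathbb EZ_3^2\le C(1+\zeta L^4).$$
*In expectation, it draws at most $C/k_0$ scores and makes at most $C/k_0$ recursive calls.*

*Proof.* Condition on $\theta_k$ and $\theta_{k-1}$. The conditional mean of $\Delta_k$ is $G(\theta_k)-G(\theta_{k-1})$.

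If both points satisfy the bound in Lemma 4, this mean has absolute value at most $Ce_k$. Both suboptimalities are also at most $C2^{-k}$. By Proposition 1(ii) and (5), the conditional variance is then at most
$$C4^{-k}\big(\zeta+\Gamma2^{-\nu k}\big)^2\le Ce_k^2.$$
The complementary event has probability at most $17\cdot16^{-k}$. On it, the conditional second moment is at most $C\Gamma^2$. Since $\Gamma^216^{-k}\le e_k^2$, we conclude that $\mathbb E\Delta_k^2\le Ce_k^2$. Hence
$$\mathbb EZ_3^2=\sum_{k_0<k\le L}\frac{\mathbb E\Delta_k^2}{\pi_k}\le C\sum_{k_0<k\le L}k^3\big(\zeta+2^{-\nu k}\big)\le C(1+\zeta L^4).$$

The means telescope. Their endpoint is $Q(s,a)$, because $x(\theta_L)=0$ when $L$ is finite and $\mathbb Ex(\theta_k)\to0$ otherwise. Finally, level $k$ draws at most $Ck4^k$ scores, and $\sum_{k>k_0}\pi_kk4^k\le1/k_0$. Proposition 1(iii) gives the bound on recursive calls. ∎

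## D Proof of Theorem 1: Part III

**One step preserves (H).** Condition on $\theta$, $(R,S')$ and the test in Step 1, and write $h=h_{\ell_0}(\theta)$. The compound Poisson sum has mean $\gamma hQ(S',A)$ and variance at most $\gamma h(\sigma^2+1)$.

The conditional mean of $Z_1$ therefore equals that of $T_{\ell_0}(\theta;z)$ and is bounded by $2\Lambda$. Proposition 1(i) gives $\mathbb E[Z_1+Z_2]=\mathbb EG(\theta_{k_0})$. Together with Proposition 2, this shows that $\mathbb EZ=Q(s,a)$.

The pilot satisfies $\mathbb Ex(\theta)\le C16^{-\ell_0}$. Lemma 3 and Lemma 2 with $t=2^{-\ell_0}$ thus give $\mathbb Eh\le1+C2^{-\beta\ell_0}$. Since the three terms of $Z$ are independent, there is a constant $C_1\ge1$ such that
$$\operatorname{Var}Z\le\big(\gamma+C_12^{-\beta\ell_0}\big)\sigma^2+C_1(1+\zeta L^4), \tag{12}$$
$$\mathbb E[\text{direct recursive calls}]\le\gamma+C_1\sigma^22^{-\beta\ell_0/4}+C_1/k_0. \tag{13}$$

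The constant $C_1$ is the same for all parameters satisfying (5). We may therefore choose, in order,
$$\sigma^2=\frac{2C_1(1+\zeta L^4)}{1-\gamma},\qquad \ell_0=\Big\lceil\frac8\beta\log_2\sigma\Big\rceil+C_2,\qquad k_0=\Big\lceil\frac4\nu\log_2\Gamma\Big\rceil+C_2, \tag{14}$$
where $C_2$ is a large integer constant. Provided $L>k_0$, condition (5) holds, (13) is at most $\bar\gamma=(1+\gamma)/2$, and (12) is at most $\sigma^2$.

**Removing (H).** The numbers and locations of recursive calls are determined by simulator draws, pilots, random levels and Poisson variables. They do not depend on the values that recursive calls return. Thus (13) holds without (H), and generation $n$ of the call tree has expected size at most $\bar\gamma^n$. The tree is almost surely finite, with expected size at most $2/(1-\gamma)$.

Each node makes at most $C$ simulator and pilot calls of its own in expectation. The total expected cost is therefore at most $CB(\delta_0)$.

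Let $Z^{(n)}$ be the output obtained by replacing every call at depth $n$ with the exact value of $Q$. The exact value satisfies (H). By induction, $Z^{(n)}(s,a)$ has mean $Q(s,a)$ and variance at most $\sigma^2$ for all $n$ and $(s,a)$.

Using the same randomness, $Z^{(n)}=Z$ as soon as $n$ exceeds the height of the tree. The sequence is bounded in $L^2$ and hence uniformly integrable, so $\mathbb EZ=Q(s,a)$. Fatou's lemma gives $\operatorname{Var}Z\le\sigma^2$.

When $\zeta=0$ and $L=\infty$, the parameters (14) are constants and no idealization is involved. This proves part (b).

**Proof of part (a).** It suffices to treat small $\varepsilon$, since Lemma 1 covers the rest. Take $L=\lceil2\log_2(1/\varepsilon)\rceil$. By (14),
$$\sigma^2\le CL^4,\qquad k_0=O(\log L)<L,\qquad 1/\delta_0\le CL^{p'},$$
where $p'$ depends only on $\beta$.

Average $n=\lceil8\sigma^2/\varepsilon^2\rceil$ copies of the idealized estimator. By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/8$. The actual algorithm agrees with the idealized one unless some node chooses level $L$. That event has probability at most
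$$Cn\pi_L\le CL^4\varepsilon^2\le1/8.$$
The actual algorithm thus succeeds with probability $3/4$, at expected cost at most
$$C\varepsilon^{-2}L^4B(\delta_0). \tag{15}$$

With the pilot of Lemma 1, (15) is at most $C\varepsilon^{-2}\exp(C\log^2L)\le C\varepsilon^{-3}$. We use this algorithm to build a cheaper pilot. Draw $m=\lceil C\delta^{-3}\rceil$ successors. Estimate each of their $Q$-values within $\delta/C$, using a clipped median of $O(\log(e/\delta))$ runs. A union bound, (6) and (7) give a pilot with $B(\delta)\le C\delta^{-7}$. Substituting it into (15) proves part (a) with $p=4+7p'$. ∎

## E Proof of Theorem 2

Stopping an algorithm after twenty times its worst-case expected cost reduces its success probability by at most $0.05$. It therefore suffices to consider a deterministic budget $n$ and success probability $0.7$. Constants in this section depend only on $\alpha$, $\gamma$ and $\bar\alpha$.

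### E.1 Part (a)

Write $\bar\alpha=j/m$, and let $D$ be the largest integer with $\gamma^D>2\varepsilon$. The states form a complete $m$-ary tree of depth $D$. An internal node has reward one and moves to a uniformly chosen child. Leaves are absorbing.

In the null MDP, all leaves have reward one, so every value is one. For the alternative, mark the root and let every marked internal node mark $j$ uniformly chosen children. Give marked leaves reward zero.

Unmarked nodes still have value one. Since $\bar\alpha>\alpha$, induction shows that a marked node at height $i$ has value $1-\gamma^i$. The two root values thus differ by more than $2\varepsilon$.

At every state, the smallest value $q$ of $W$ has probability at least $\bar\alpha$. Hence $x(\eta)\ge\min\{1,\bar\alpha/\alpha-1\}|\eta-q|$, which verifies Assumption 3.

Runs on the two MDPs can be coupled until a marked leaf is queried. Each leaf is marked with probability $\bar\alpha^D$, independently of the null run. The total variation distance between the transcripts is therefore at most $n\bar\alpha^D$. It must be at least $0.4$, so $n\ge0.4\,\bar\alpha^{-D}$. ∎

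### E.2 Part (b)

**Construction.** Let $\mathsf R_\mu$ be the mixture that puts weight $\alpha+\mu$ on the uniform law on $[0,1/4]$ and the remaining weight on the uniform law on $[3/4,1]$. Let $f(\mu)$ be its CVaR. For $0\le\delta\le\alpha(1-\alpha)/4$,
$$f(\delta)=\frac{\alpha}{8(\alpha+\delta)}\ge\frac18-\frac{\delta}{8\alpha},\qquad f(-\delta)\ge\frac18+\frac{5\delta}{8\alpha},\qquad \Big|f(\pm\delta)-\frac18\Big|\le\frac\delta\alpha\le\frac14.$$
In particular,
$$\tfrac12\big(f(\delta)+f(-\delta)\big)-f(0)\ge\delta/4. \tag{16}$$

The root has reward law $\mathsf R_0$ and independently moves to a uniformly chosen state $i\in\{1,\dots,m\}$. State $i$ has reward law $\mathsf R_{\mu_i}$, with $|\mu_i|\le\alpha(1-\alpha)/4$. It then moves to an absorbing state with uniform rewards on $[0,1]$. All reward densities are at most four.

The numbers $f(\mu_i)$ vary by at most $1/2$, so the lower $\alpha$-tail at the root is exactly the event $R\le1/4$. The root value is consequently
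$$\text{constant}+\gamma(1-\gamma)\,\frac1m\sum_if(\mu_i).$$

Define
$$J=\lfloor\tfrac12\log_2(1/\varepsilon)\rfloor,\qquad \delta_j=2^{-j}\alpha(1-\alpha)/4,\qquad u_j=\frac{16\varepsilon}{\gamma(1-\gamma)J\delta_j}\qquad(1\le j\le J).$$
The prior $\Pi_0$ puts mass $1/2$ at zero and mass $1/(4J)$ at each $\pm\delta_j$. Obtain $\Pi_1$ by moving mass $u_j$ from zero to $\pm\delta_j$, in equal parts, for every $j$. For small $\varepsilon$, we have $|d\Pi_1/d\Pi_0-1|\le C\sqrt\varepsilon\le1/2$.

Draw the $\mu_i$ independently from one of the priors. By (16), the prior means of the root value differ by at least $4\varepsilon$. For large $m$, the root value is within $\varepsilon/2$ of its prior mean with probability $0.99$. The transcript laws $\mathbb P_0,\mathbb P_1$ of a successful algorithm then have total variation distance at least $0.38$. Pinsker's inequality gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge1/4. \tag{17}$$

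**Decomposing the information.** Fix a state $i$, and let $\tau$ be the number of queries to it. For its $t$-th observed reward, put
$$y_t=\frac{\mathbf 1\{R_t\le1/4\}-\alpha}{\alpha(1-\alpha)}.$$
The likelihood ratio of that observation under $\mu$, relative to zero, is $1+\mu y_t$. Note that $|\delta_jy_t|\le1/8$. Define
$$\mathcal L_j=\frac12\sum_\pm\prod_{t\le\tau}(1\pm\delta_jy_t),\qquad \bar{\mathcal L}=\frac12+\frac1{2J}\sum_j\mathcal L_j,\qquad X_i=\frac{\sum_ju_j(\mathcal L_j-1)}{\bar{\mathcal L}}.$$

The probabilities of the algorithm's own choices cancel in likelihood ratios, so $d\mathbb P_1/d\mathbb P_0=\prod_i(1+X_i)$. Under $\mathbb P_0$, the variable $X_i$ is the posterior mean of $(d\Pi_1/d\Pi_0)(\mu_i)-1$. Thus $\mathbb E_0X_i=0$ and $|X_i|\le1/2$. Using $-\log(1+v)\le-v+v^2$ on this range gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_i\mathbb E_0X_i^2. \tag{18}$$

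**Information from one state.** Let $\mathbb E_*$ denote $\mathbb E_0$ conditioned on $\mu_i=0$. Then $\mathbb E_0X_i^2=\mathbb E_*[\bar{\mathcal L}X_i^2]$. Put
$$U=\max_{0\le t\le\tau}\big((y_1+\dots+y_t)^2+t\big)^{1/2}.$$
Under $\mathbb P_*$, the running sum is a martingale in the algorithm's filtration. Doob's inequality and $\Pi_0(\{0\})=1/2$ give
$$\mathbb E_*U^2\le C\,\mathbb E_*\tau\le2C\,\mathbb E_0\tau.$$

Let $\mathcal J=\{j:\delta_jU>1\}$. The logarithms of the two products in $\mathcal L_j$ are $\pm\delta_j\sum_ty_t+O(\delta_j^2\tau)$. For $j\notin\mathcal J$, their linear terms cancel on averaging, so $|\mathcal L_j-1|\le C\delta_j^2U^2$. Summing geometric series,
$$\sum_{j\notin\mathcal J}u_j|\mathcal L_j-1|+\sum_{j\in\mathcal J}u_j\le\frac{C\varepsilon U}J.$$
For the remaining terms, Cauchy–Schwarz gives
$$\Big(\sum_{j\in\mathcal J}u_j\mathcal L_j\Big)^2\le2J\bar{\mathcal L}\sum_{j\in\mathcal J}u_j^2\mathcal L_j.$$

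Consider the first time the running value of $\delta_jU$ exceeds one. At that time $\delta_j|\sum_ty_t|\le9/8$, so the running value of the martingale $\mathcal L_j$ is at most $e^2$. Optional stopping yields $\mathbb E_*[\mathcal L_j\mathbf 1\{j\in\mathcal J\}]\le e^2\,\mathbb P_*(j\in\mathcal J)$. Moreover, $\sum_{j\in\mathcal J}\delta_j^{-2}\le\frac43U^2$.

Combining these bounds with $\bar{\mathcal L}\ge1/2$, we obtain
$$\mathbb E_0X_i^2\le C\Big(\frac{\varepsilon^2}{J^2}+\frac{\varepsilon^2}J\Big)\mathbb E_*U^2\le\frac{C\varepsilon^2}J\,\mathbb E_0\tau.$$
Summing over states in (18) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le Cn\varepsilon^2/J$. By (17), $n\ge J/(C\varepsilon^2)$. ∎

### E.3 Part (c)

Give a single absorbing state the reward density $1+\mu(2r-1)$ on $[0,1]$. Its value is the CVaR of the reward. The $v$-quantile $q$ satisfies $q=v+\mu q(1-q)$. For small $\mu>0$, it is at least $v$ everywhere and at least $v+\mu/C$ for $v\in[\alpha/2,\alpha]$.

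Taking $\mu$ to be a large constant multiple of $\varepsilon$ therefore separates the value from that at $\mu=0$ by more than $2\varepsilon$. Each call has Kullback–Leibler divergence at most $\mu^2/3$ from the uniform law. Pinsker's inequality gives $n=\Omega(\varepsilon^{-2})$. ∎
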